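# Level-Set Semidefinite Relaxations with an Optimal Convergence Rate for Neural Network Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose an algorithm that reaches the bound of the non-convex layer semidefinite program (SDP) of Lan, Zheng and Lomuscio for neural network (NN) verification at a geometric rate. It solves the same auxiliary convex SDPs as their iterative algorithm. After $k$ solves it returns a sound bound that is at most $2^{-k}R$ below the non-convex optimum, where $R$ is the initial gap, and the bound may exceed that optimum. A single solve verifies every instance that their algorithm verifies in any number of iterations. We show that the rate $2^{-k}$ is optimal among deterministic methods that query the auxiliary SDP. We also answer their question on iteration bounds: their algorithm need not converge finitely, and the number of iterations it needs to verify an instance is doubly exponential in the worst case.

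## Introduction

NN verification asks for a proof that a network behaves correctly on every input in a given set. For local robustness, this means proving that a classification margin stays positive on a box.

Complete verifiers settle every query by mixed-integer programming or branching (Tjeng, Xiao, and Tedrake 2019; Wang et al. 2021), in exponential time in the worst case. Incomplete verifiers bound the margin from below by a relaxation. The triangle relaxation (Ehlers 2017) is cheap, but its tightness is limited (Salman et al. 2019).

SDP relaxations (Raghunathan, Steinhardt, and Liang 2018) also capture interactions between neurons. They have been decomposed by layers (Batten et al. 2021) and strengthened by linear cuts (Lan, Zheng, and Lomuscio 2022), disjunctive cuts (Ma and Sojoudi 2020) and doubly non-negative constraints (Brown et al. 2022; Zhang et al. 2026).

The closest work to ours is that of Lan, Zheng, and Lomuscio (2023). They add a nonlinear constraint to each block of the layer SDP and solve the resulting non-convex problem through a sequence of convex SDPs. Their main result, Theorem 5, states that this method, `IterSDP`, gives sound bounds that converge from below to the non-convex optimum $\gamma^*_{\text{ncvxSDP}}$. It gives no rate. They report finite convergence in experiments and leave a bound on the number of iterations open. We know of no later bound.

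In this paper we strengthen that theorem and answer the question. Our method, `LevelSDP`, has the same cost per iteration and halves its error bound at each step on every network. Its limit is at least $\gamma^*_{\text{ncvxSDP}}$, and it needs one solve when only the sign of the margin matters (Theorem 3). The reason is that the true margins form an interval, so excluding one level below an attained margin excludes all lower levels. We then prove upper and lower iteration bounds for `IterSDP` (Theorem 5) and show that our rate is optimal (Theorem 7). Being allowed to pass $\gamma^*_{\text{ncvxSDP}}$ is essential. Methods of the same kind that stay below this value have no uniform rate, and the value itself is NP-hard to approximate (Proposition 8).

Two ingredients have precedents. Certifying a property on a zero set and extending it by continuity is familiar from regions of attraction (Parrilo 2000; Shen and Tedrake 2020) and from distances to decision boundaries (Jordan, Lewis, and Dimakis 2019; Alexandr, Duan, and Montúfar 2026). Luo, Bai, and Peng (2019), whose work inspired `IterSDP`, give both an iterative and a bisection procedure for their penalised relaxation of quadratic programs. Our use of bisection differs in that it remains sound on instances where it does not solve the relaxation.

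## Preliminaries

We consider a network with $L$ hidden layers, pre-activations $\hat x_{i+1}=W_ix_i+b_i$ and activations $x_{i+1}=\mathrm{ReLU}(\hat x_{i+1})$. The input $x_0$ ranges over an $\ell_\infty$ ball $\mathcal X$, and the margin is $\phi(x_0)=c^{\mathsf T}x_L+c_0$. The instance is robust if

$$\gamma^*:=\min_{x_0\in\mathcal X}\phi(x_0) \tag{1}$$

is positive. We write $U$ for the margin at any one known input in $\mathcal X$, such as the clean input.

An instance includes valid bounds $\hat l<\hat u$ on the pre-activation $\hat x$ of each hidden neuron $x$. The activation bounds are $l=\mathrm{ReLU}(\hat l)$ and $u=\mathrm{ReLU}(\hat u)$. For an input coordinate, $l$ and $u$ are given by $\mathcal X$. A neuron is *active* if $\hat l\ge0$ and *unstable* if $\hat l<0<\hat u$.

## Convex and Non-convex Layer SDP Relaxations

This section restates the two existing relaxations in terms of means and variances.

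**Convex Layer SDP Relaxation.** The layer SDP (Batten et al. 2021) has variables $P=(P_0,\dots,P_{L-1})$, where the block $P_i$ stands for $\mathbf x_i\mathbf x_i^{\mathsf T}$ with $\mathbf x_i=(1,x_i,x_{i+1})$. For a quadratic polynomial in $(x_i,x_{i+1})$, let $E[\cdot]$ replace each monomial by the corresponding entry of $P_i$. The feasible set $\mathcal F$ is given by

$$P_i\succeq0,\quad E[1]=1,\quad\text{consecutive blocks agree on shared entries}, \tag{2a}$$

$$E[x]\ge0,\quad E[x]\ge E[\hat x],\quad E[x(x-\hat x)]=0, \tag{2b}$$

$$E[(x-l)(u-x)]\ge0, \tag{2c}$$

$$E[x]\le l+\frac{u-l}{\hat u-\hat l}\,(E[\hat x]-\hat l). \tag{2d}$$

Constraints (2b)–(2d) apply to every hidden neuron, and (2c) also applies to every input.

For affine functions $f,f'$ within one block, put $\|f\|^2=E[f^2]$ and define variances and covariances as usual. The Cauchy–Schwarz inequality holds by (2a). We write $f\equiv f'$ if $\|f-f'\|=0$. Constraint (2c) reads $\mathrm{Var}(x)\le(E[x]-l)(u-E[x])$, so the convex set $\mathcal F$ is compact.

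**Lemma 1.** *For $P\in\mathcal F$, every hidden neuron satisfies $\|2x-\hat x\|=\|\hat x\|$ and has the following properties.*

1) *If it is active, then $E[x]=E[\hat x]$ and $\mathrm{Var}(\hat x)=\mathrm{Var}(x)+\|x-\hat x\|^2$.*
2) *If $\mathrm{Var}(\hat x)=0$, then $x\equiv\mathrm{ReLU}(E[\hat x])$.*
3) *If it is unstable, then $E[\hat x]\in[\hat l,\hat u]$. Conversely, whenever this inclusion holds, the constant $x=\mathrm{ReLU}(E[\hat x])$ satisfies (2b)–(2d).*

*Proof.* The first identity is the equality in (2b). In 1), the means agree by (2b) and (2d). Hence $\mathrm{Cov}(x,x-\hat x)=0$, which gives the variance formula. In 2), we have $0=\mathrm{Var}(x)+E[x](E[x]-E[\hat x])$, and both terms are non-negative. In 3), we have $E[\hat x]\le E[x]\le\hat u$, while (2d) and $E[x]\ge0$ give $E[\hat x]\ge\hat l$. The converse follows by substitution. □

**Non-convex Layer SDP Relaxation.** Let $r_i$ be the sum of $x-\hat x$ over the active neurons of layer $i$. By Lemma 1, $E[r_i]=0$ on $\mathcal F$. Fix a weight $\alpha\ge1$ and define

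$$y=c^{\mathsf T}x_L+c_0-r_L,\qquad m(P)=E[y],\qquad w(P)=\mathrm{Var}(y)+\alpha\sum_{i=1}^{L-1}\|r_i\|^2. \tag{3}$$

Lan, Zheng, and Lomuscio (2023) add the constraints $\mathrm{Var}(v_i^{\mathsf T}\mathbf x_i)=0$, with vectors $v_i$ built by their Algorithm 1. For these vectors, $v_{i-1}^{\mathsf T}\mathbf x_{i-1}$ is a constant minus $r_i$ when $i<L$, and $v_{L-1}^{\mathsf T}\mathbf x_{L-1}=y-c_0$. Their constraints therefore say exactly that $w(P)=0$. With $T=\{m(P):P\in\mathcal F,\ w(P)=0\}$, the two relaxations have the values

$$\gamma^*_{\text{LayerSDP}}=\min_{P\in\mathcal F}m(P),\qquad \gamma^*_{\text{ncvxSDP}}=\min T. \tag{4}$$

Running the network on $x_0\in\mathcal X$ gives a point of $\mathcal F$ with rank-one blocks, $m=\phi(x_0)$ and $w=0$. Hence $\phi(\mathcal X)\subseteq T$ and $\gamma^*_{\text{LayerSDP}}\le\gamma^*_{\text{ncvxSDP}}\le\gamma^*$.

## A Level-Set Algorithm for the Non-convex Layer SDP Relaxation

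We first determine what one auxiliary SDP certifies, and then build the algorithm on it.

**Auxiliary SDP Problem.** For a level $t$, let

$$g(t)=\min\{(m(P)-t)^2+w(P):\ P\in\mathcal F,\ m(P)\ge t\}. \tag{5}$$

The objective equals $E[(y-t)^2]+\alpha\sum_{i<L}E[r_i^2]$, which is linear in $P$. This is problem (10) of Lan, Zheng, and Lomuscio (2023) with $t=\delta_{L-1}+c_0$. It is feasible for every $t\le U$.

**Proposition 2.** *Let $t\le U$.*

1) *Every $P\in\mathcal F$ with $m(P)\ge t$ satisfies $t+\sqrt{g(t)}\le m(P)+\sqrt{w(P)}$.*
2) *$g(t)=0$ if and only if $t\in T$.*
3) *If $g(t)>0$, then $t+\sqrt{g(t)}\le\gamma^*$.*

*Proof.* Part 1) follows from $(m-t)^2+w\le(m-t+\sqrt w)^2$. Part 2) holds because the minimum in (5) is attained.

For 3), the set $\phi(\mathcal X)$ is an interval, since $\phi$ is continuous and $\mathcal X$ is connected. Thus $[\gamma^*,U]\subseteq T$. By 2), $t\notin T$, and so $t<\gamma^*$. Now apply 1) to the point given by a minimiser of (1). □

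`IterSDP` starts at $t_1=\gamma^*_{\text{LayerSDP}}$. At iteration $k$ it finds a minimiser $P^{(k)}$ of (5) at level $t_k$ and sets

$$\gamma^{(k)}_{\text{iter}}=m(P^{(k)}),\qquad t_{k+1}=t_k+\sqrt{g(t_k)}. \tag{6}$$

It stops when $g(t_k)\le\varepsilon$. Its iterates satisfy

$$t_k\le\gamma^{(k)}_{\text{iter}}\le t_{k+1}\le\gamma^*_{\text{ncvxSDP}}. \tag{7}$$

The first two inequalities follow from (5). The last follows by induction from Proposition 2(1), applied to a minimiser of the non-convex problem.

Thus `IterSDP` excludes all levels below its bound in order. Proposition 2(3) makes this unnecessary, because it does not require $t$ to lie below $\gamma^*_{\text{ncvxSDP}}$.

**Level-Set Algorithm and Application to NN Verification.** Algorithm 1 allows the solver an error $\varepsilon\ge0$, provided that it returns a lower bound on (5).

> **Algorithm 1: `LevelSDP`**
>
> **Initialise:** $\gamma^{(0)}=\gamma^*_{\text{LayerSDP}}$ and $\bar t^{(0)}=U$.
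>
> **For** $k=1,2,\dots$:
> 1. Set $t=(\gamma^{(k-1)}+\bar t^{(k-1)})/2$ and compute $\tilde g\in[g(t)-\varepsilon,\,g(t)]$.
> 2. If $\tilde g>0$, set $\gamma^{(k)}=\min\{t+\sqrt{\tilde g},\,\bar t^{(k-1)}\}$ and $\bar t^{(k)}=\bar t^{(k-1)}$.
> 3. Otherwise, set $\gamma^{(k)}=\gamma^{(k-1)}$ and $\bar t^{(k)}=t$.
>
> **Output:** $\gamma^{(k)}$, at any iteration.

Let $R=U-\gamma^*_{\text{LayerSDP}}$ and $\gamma_\varepsilon=\inf\{t\in[\gamma^*_{\text{LayerSDP}},U]:g(t)\le\varepsilon\}$. The stopping rule of `IterSDP` guarantees an output of at least $\gamma_\varepsilon$, and $\gamma_0=\gamma^*_{\text{ncvxSDP}}$. We can now state the main result.

**Theorem 3.** *The following hold for every verification instance.*

1) *(Soundness.) $\gamma^*_{\text{LayerSDP}}=\gamma^{(0)}\le\gamma^{(1)}\le\dots\le\gamma^*$.*
2) *(Tightness and rate.) $\gamma^{(k)}\ge\gamma_\varepsilon-2^{-k}R$ for all $k$. In particular, for $\varepsilon=0$,*
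$$\gamma^*_{\text{ncvxSDP}}-2^{-k}R\ \le\ \gamma^{(k)}\ \le\ \gamma^*,$$
*and the sequence converges to a point of $[\gamma^*_{\text{ncvxSDP}},\gamma^*]$.*
3) *(One solve.) If $U>0$ and $g(0)>0$, then $\gamma^*\ge\sqrt{g(0)}>0$. Both conditions hold whenever $\gamma^*_{\text{ncvxSDP}}>0$, and hence whenever some iterate of `IterSDP` is positive.*

*Proof.* By construction, the intervals $[\gamma^{(k)},\bar t^{(k)}]$ are nested, and each is at most half as long as the previous one. In particular, every queried level is at most $U$.

The left endpoint moves only when $0<\tilde g\le g(t)$. It then stays at most $\gamma^*$ by Proposition 2(3). This proves 1).

The right endpoint starts at $U$, where $g(U)=0$, and moves only to levels with $g(t)\le\tilde g+\varepsilon\le\varepsilon$. Hence $\gamma_\varepsilon\le\bar t^{(k)}\le\gamma^{(k)}+2^{-k}R$, which proves 2).

The first claim of 3) is Proposition 2(3) at $t=0$. If $\gamma^*_{\text{ncvxSDP}}>0$, then $U\ge\gamma^*>0$ and $0\notin T$, so $g(0)>0$. The last claim follows from (7). □

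A robustness query therefore needs one forward pass and one SDP per target class. The proof is unchanged if $\mathcal F$ is replaced by a compact convex subset that contains all true executions. So the theorem also applies on top of the linear and doubly non-negative strengthenings cited above, with (4) taken over the smaller set. The input set must remain connected.

In two cases the algorithm also computes the non-convex optimum itself.

**Proposition 4.** *Suppose that $L=1$, or that layer $L$ has no active neuron. Then $T$ is an interval, and for $\varepsilon=0$ we have $0\le\gamma^*_{\text{ncvxSDP}}-\gamma^{(k)}\le2^{-k}R$.*

*Proof.* Let $\mathcal F_0$ be the convex subset of $\mathcal F$ on which $E[r_i^2]=0$ for all $i<L$. For $P\in\mathcal F_0$ and $\theta\in[0,1]$, we define $P^\theta$ by changing only the last block.

Let $\Sigma$ be the covariance matrix of $(x_{L-1},x_L)$ and $\Sigma'$ that of $x_{L-1}$. Replace $\Sigma$ by $\theta\Sigma$ if $L=1$, and by $\theta\Sigma+(1-\theta)\,\mathrm{diag}(\Sigma',0)$ otherwise. Keep the mean of $x_{L-1}$. For each neuron of layer $L$, with $p=E[x]$ and $\hat p=E[\hat x]$, replace $p$ by

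$$p^\theta=\tfrac12\Big(\hat p+\sqrt{\hat p^2+4\theta\,p(p-\hat p)}\Big).$$

Then (2a) holds. The quantities $p(p-\hat p)$, $\mathrm{Var}(x)$ and $\mathrm{Cov}(x,\hat x)$ are all multiplied by $\theta$, so the equality in (2b) is preserved. The rest of (2b), and (2d), hold because $\mathrm{ReLU}(\hat p)=p^0\le p^\theta\le p^1=p$.

For (2c), note that $p^0\ge l$, since either $l=0$, or the neuron is active and $p^0=p$. As $p^\theta$ is concave in $\theta$, we get $p^\theta-l\ge\theta(p-l)$. Together with $u-p^\theta\ge u-p$, this gives (2c). Input variances do not increase. Hence $P^\theta\in\mathcal F_0$.

In both cases $\mathrm{Var}(y)$ is multiplied by $\theta$; in the second case this is because $y$ depends only on $x_L$. So $\{P^0:P\in\mathcal F_0\}$, a continuous image of a convex set, is a connected subset of $\{w=0\}$. The path $P^\theta$ joins every point of $\{w=0\}$ to this subset within $\{w=0\}$. Therefore $\{w=0\}$ is connected and $T$ is an interval.

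Since $U\in T$, any $t\le U$ with $g(t)>0$ now lies below $\gamma^*_{\text{ncvxSDP}}$. Proposition 2(1) gives $t+\sqrt{g(t)}\le\gamma^*_{\text{ncvxSDP}}$, and the claim follows from Theorem 3. □

**Computational Complexity.** After the initial layer SDP, accuracy $\eta<R$ in Theorem 3(2) takes $\lceil\log_2(R/\eta)\rceil$ solves of (5). These have blocks of size at most $1+\max_i(n_i+n_{i+1})$, where $n_i$ is the width of layer $i$, exactly as in `IterSDP`. The one-solve test needs no initial layer SDP and succeeds with any solver error $\varepsilon<g(0)$.

## Worst-Case Evaluation

**Settings.** The evaluation is analytical and counts exact solves of (5). We specify points of $\mathcal F$ by assigning random variables to the inputs and neurons, which makes (2a) automatic. A neuron that is evaluated exactly, on a pre-activation within its bounds, satisfies (2b)–(2d).

A *guard* for $f\in[\lambda,\lambda']$, where $\lambda<\lambda'$, is a neuron $\mathrm{ReLU}(2f-\lambda-\lambda')$ with bounds $\pm(\lambda'-\lambda)$ and no outgoing weights. Its bounds are valid if the inclusion holds on all true executions. By Lemma 1(3), its only effect on the other variables is to impose $E[f]\in[\lambda,\lambda']$.

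**Networks.** We use three families. All bounds listed are pre-activation bounds.

1) **$A_M$, for $M\ge1$.** There is one input $z\in[-M,1]$ and two neurons $a,a'$, both equal to $\mathrm{ReLU}(z)$, with the exact bounds $[-M,1]$. The margin is $a-a'+\frac18$.

2) **$B_n$, for $n\ge1$.** The inputs are $z_0,z_0'\in[-1,1]$. Layer $i\le n$ has the neurons
$$e_i=\mathrm{ReLU}(z_{i-1}),\quad e_i'=\mathrm{ReLU}(z_{i-1}'),\quad a_i,a_i'=\mathrm{ReLU}(2+z_{i-1}),\quad h_i=\mathrm{ReLU}(3-2d_{i-1}),$$
with $h_1$ omitted. Here $z_i=2e_i'-1$, $z_i'=2e_i-1$ and $d_i=(a_i-a_i')/2$. Layer $L=n+1$ has $o_\pm=\mathrm{ReLU}(\pm d_n)$, and the margin is $\frac18-o_+-o_-$. The bounds come from interval propagation: $[1,3]$ for $a_i,a_i'$, $[1,5]$ for $h_i$, and $[-1,1]$ otherwise.

3) **$C(\tau,\rho,D)$, for $\tau\in[0,1]$, $\rho\in(0,\frac12]$ and a finite set $D\subseteq[0,\tau-\rho]$.** The inputs are $z,z'\in[-1,1]$.
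   - Layer 1 has $a_\pm,a_\pm'=\mathrm{ReLU}(\pm z)$ and $e=\mathrm{ReLU}(z')$, with bounds $[-1,1]$. Put $\zeta=\tau+(1-\tau)e+2(a_++a_--a_+'-a_-')$. Its true range is $[\tau,1]$.
   - Layer 2 has $h_2=\mathrm{ReLU}(\zeta+2)$ with bounds $[1,4]$, a guard for $\zeta\in[0,1]$, and $q_\beta=\mathrm{ReLU}(\zeta-\beta)$ with bounds $[-3,3]$ for each $\beta\in D$.
   - Layer 3 has $h_3=\mathrm{ReLU}(h_2)$ with bounds $[1,4]$, and guards for $2q_\beta-(h_2-2-\beta)\in[\rho,3]$. These are valid because the true value is $|\zeta-\beta|$.

   The margin is $h_3-2$, so $\gamma^*=\tau$. We take $U=1$. The bounds of this family are valid but chosen by hand.

**Baselines.** We compare with `IterSDP` and with all *level methods*. A level method is a deterministic procedure that is given $\gamma^*_{\text{LayerSDP}}$ and $U$ and adaptively chooses levels $t$ and weights $\alpha\ge1$. For each choice it learns $g(t)$ and the values of $m$ at the minimisers of (5), or that (5) is infeasible. It then outputs a number. Both `IterSDP` and Algorithm 1 are of this form.

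**Results.** We start with the open question on `IterSDP`. Let $G=\gamma^*_{\text{ncvxSDP}}-\gamma^*_{\text{LayerSDP}}$.

**Theorem 5.** *`IterSDP` has the following properties, with $\varepsilon=0$ except in 2).*

1) *On $A_M$, $\gamma^*_{\text{ncvxSDP}}=\frac18$ and $\gamma^*_{\text{ncvxSDP}}-\gamma^{(k)}_{\text{iter}}\ge1/(4+4k/\sqrt M)$ for all $k$. In particular, convergence is not finite.*
2) *For $\varepsilon>0$ it stops within $1+G/\sqrt\varepsilon$ iterations on every instance. For $0<\varepsilon\le2^{-20}$, some $A_M$ with $G\le1$ takes more than $2^{-10}/\sqrt\varepsilon$ iterations.*
3) *On $B_n$, which has width at most five, $\gamma^*_{\text{ncvxSDP}}=\frac18$, but $\gamma^{(k)}_{\text{iter}}>0$ requires $k>2^{2^n}/(8\sqrt\alpha)$.*
4) *If the instance and $\alpha$ are rational with total bit size $S$, and $\gamma^*_{\text{ncvxSDP}}>0$, then $\gamma^{(k)}_{\text{iter}}>0$ for some $k\le2^{2^{\mathrm{poly}(S)}}$.*

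*Proof.* 1) Changing $c_0$ translates all levels, so in 1) and 2) we take $c_0=0$. Then $y=a-a'$, $w=\mathrm{Var}(y)$ and $|m|\le1$.

Let $q=a+a'-z$ and $\nu=E[q]$. By (2b), $E[yq]=0$ and $\nu\ge\max\{|m|,|E[z]|\}$. Since $q$ is the average of $2a-z$ and $2a'-z$, Lemma 1 gives $\|q\|\le\|z\|$. Hence

$$\mathrm{Var}(q)\le\mathrm{Var}(z)\le(M+E[z])(1-E[z])\le2M(1+\nu).$$

Therefore $m^2\nu^2=\mathrm{Cov}(y,q)^2\le2M(1+\nu)\,w$. As $\nu^2/(1+\nu)$ is increasing and $\nu\ge|m|$, we obtain

$$w\ge m^4/(4M). \tag{8}$$

So $T=\{0\}$.

Next let $\xi$ be a uniform random sign and $p\in[0,\frac12]$. Let $\sigma$ be the smaller root of $\sigma^2-\sqrt M\sigma+p^2=0$, so that $0\le\sigma\le2p^2/\sqrt M$. Consider

$$z=\sqrt M\,\xi,\qquad a=0,\qquad a'=p+\sigma\xi. \tag{9}$$

The input satisfies (2c) with equality, and $a$ satisfies (2b)–(2d). For $a'$, constraint (2b) holds by the choice of $\sigma$. Constraint (2c) holds because $\|a'\|^2=\sqrt M\sigma\le2p^2\le p$, and (2d) because $p\le M/(M+1)$. This point has $m=-p$ and $\sqrt w=\sigma$.

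Put $p_k=1/(4+4(k-1)/\sqrt M)$. The point with $p=\frac14$ gives $t_1\le-p_1$. If $t_k\le-p_k$, then Proposition 2(1), applied to (9) with $p=p_k$, gives

$$t_{k+1}\le-p_k\Big(1-\frac{2p_k}{\sqrt M}\Big)\le-\frac{p_k}{1+4p_k/\sqrt M}=-p_{k+1}.$$

Here we used $(1-s)(1+2s)\ge1$ for $s\in[0,\frac12]$. The claim follows from (7).

2) Every iteration except the last raises $t_k$ by more than $\sqrt\varepsilon$, and the total rise is at most $G$ by (7). This gives the upper bound.

On $A_M$, let $t\le-\frac18$. Every feasible point of (5) has $m-t\ge\frac1{16}$ or $m\le-\frac1{16}$, so (8) gives

$$g(t)\ge2^{-18}/M. \tag{10}$$

Take $M=2^{-20}/\varepsilon$. For all $k\le\sqrt M+1$ we have $t_k\le-p_k\le-\frac18$, and hence $g(t_k)>\varepsilon$.

3) Suppose that $w(P)=0$, so $r_i\equiv0$ for $i\le n$. We show by induction that $d_i\equiv0$. The neuron $h_i$ is absent if $i=1$. Otherwise $d_{i-1}\equiv0$, and $h_i\equiv\hat h_i$ by Lemma 1(2). In both cases $r_i\equiv0$ gives $a_i+a_i'\equiv2\hat a_i$, where $\hat a_i=2+z_{i-1}$. By (2b),

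$$\|a_i-\hat a_i\|^2+\|a_i'-\hat a_i\|^2=-E[\hat a_i(a_i+a_i'-2\hat a_i)]=0.$$

So $d_i\equiv0$. Finally $o_\pm\equiv0$ by Lemma 1(2), and $T=\{\frac18\}$.

We now build points with tiny $w$ by repeated squaring, a device known from error bounds for SDPs (Sturm 2000). Choose $\mu_n\in[0,\frac14]$. For $i=n,\dots,1$, let $\mu_{i-1}$ be the smaller root of $\mu(1-\mu)=\mu_i^2$. Then $2\mu_{i-1}\le(2\mu_i)^2$, so $2\mu_0\le2^{-2^n}$.

Let $z_0,z_0'$ be independent uniform signs, and evaluate $e_i,e_i'$ exactly. Then $z_{i-1}$ and $z_i$ are independent uniform signs for each $i$. Set

$$a_i,\ a_i'=2+(1-\mu_{i-1})z_{i-1}\pm\mu_iz_i,\qquad h_i=3,$$

so that $d_i=\mu_iz_i$, and evaluate $o_\pm$ exactly.

Each of $a_i,a_i',h_i$ has the same mean as its pre-activation, namely the midpoint of its bounds, and has variance at most 1. Moreover,

$$E[a_i(a_i-\hat a_i)]=\mu_i^2-\mu_{i-1}(1-\mu_{i-1})=0.$$

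The same holds for $a_i'$, and $E[h_i(h_i-\hat h_i)]=6E[d_{i-1}]=0$. So the point lies in $\mathcal F$.

Its residuals are $r_1=-2\mu_0z_0$ and $r_i=-2\mu_{i-1}z_{i-1}+2d_{i-1}=0$ for $2\le i\le n$. Also, $y=\frac18-\mu_n$ is constant. Thus every $m\in[-\frac18,\frac18]$ is attained with $\sqrt w\le\Delta:=\sqrt\alpha\,2^{-2^n}$.

It follows that $t_1\le-\frac18$ and, by (7) and Proposition 2(1), that $t_{k+1}\le\max\{t_k,-\frac18\}+\Delta$. Hence $\gamma^{(k)}_{\text{iter}}\le-\frac18+k\Delta$.

4) We may assume $\gamma^*_{\text{LayerSDP}}\le0$. By compactness, $\omega=\min\{w(P):P\in\mathcal F,\ m(P)\le0\}$ is positive. Each iteration with $\gamma^{(k)}_{\text{iter}}\le0$ has $t_k\le0$ and $g(t_k)\ge\omega$. So there are at most $1+|\gamma^*_{\text{LayerSDP}}|/\sqrt\omega$ such iterations, and $|\gamma^*_{\text{LayerSDP}}|\le2^{\mathrm{poly}(S)}$.

To bound $\omega$ we use Theorem 1 of Jeronimo, Perrucci, and Tsigaridas (2013). Consider a subset of $\mathbb R^N$, $N\ge2$, defined by $K$ polynomial equations and weak inequalities, and a polynomial objective. Suppose that all these polynomials have degree at most an even number $d$ and integer coefficients of absolute value at most $H$. The theorem says that a non-zero minimum over a compact connected component has absolute value at least

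$$\big(2^{4-N/2}\max\{H,2N+2K\}\,d^N\big)^{-N2^Nd^N}.$$

Substitute $P_i=V_iV_i^{\mathsf T}$ with square matrices $V_i$, and clear denominators. The feasible set is compact, $d=4$, and $N$, $K$ and $\log H$ are polynomial in $S$. Applying the theorem to a component containing a minimiser gives $\omega\ge2^{-2^{\mathrm{poly}(S)}}$. □

By Theorem 3(3), one solve verifies both $A_M$ and $B_n$. On $B_n$ this solve needs exponentially many bits of accuracy. On $A_M$, $O(\log(2M))$ bits suffice by (10), whereas `IterSDP` needs more than $\sqrt M$ iterations even with exact solves.

We turn to the optimality of our rate. For the third family, define

$$\psi(m)=\max\big(\{0\}\cup\{\rho^2-(m-\beta)^2:\beta\in D\}\big).$$

**Lemma 6.** *On $C(\tau,\rho,D)$, for every $\alpha\ge1$, the range of $m$ over $\mathcal F$ is $[0,1]$, and the least value of $w$ at mean $m$ is $\psi(m)$. In particular, $\gamma^*_{\text{LayerSDP}}=0$, $R=1$, and for $t\le1$,*

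$$g(t)=\min\{(m-t)^2+\psi(m):\ \max\{t,0\}\le m\le1\}. \tag{11}$$

*Proof.* The only active neurons are $h_2$ and $h_3$, so $y=h_2-2$ and $r_2=h_2-\zeta-2$. Lemma 1 gives $m=E[\zeta]\in[0,1]$ and $w\ge\mathrm{Var}(h_2)+\|r_2\|^2=\mathrm{Var}(\zeta)$. For $\beta\in D$, the guard gives

$$\rho\le E[2q_\beta-(\zeta-\beta)]\le\|2q_\beta-(\zeta-\beta)\|=\|\zeta-\beta\|.$$

Hence $w\ge\mathrm{Var}(\zeta)\ge\psi(m)$.

For the converse, take $z=\xi$, $z'=e=0$, $a_\pm=p\pm\sigma\xi$ and $a_\pm'=p'\pm\sigma'\xi$, where $(p,\sigma)$ and $(p',\sigma')$ are as in (9) with $M=1$. This first block is feasible, and $\zeta=\tau+4(p-p')$ can be any constant in $[-1,2]$. Given $m\in[0,1]$, mix two such blocks so that $\zeta=m\pm\sqrt{\psi(m)}$ with equal probabilities.

Set $h_2=h_3=\zeta+2$ and $q_\beta=(\zeta-\beta+\nu_\beta)/2$, where $\nu_\beta=\|\zeta-\beta\|\in[\rho,2]$. Then $q_\beta$ satisfies (2b) by the choice of $\nu_\beta$. It satisfies (2c) and (2d) because $E[q_\beta^2]=\nu_\beta E[q_\beta]$ and $\nu_\beta\le3$. The guarded quantities have means $m$ and $\nu_\beta$, so Lemma 1(3) completes the point. It has $w=\psi(m)$. □

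**Theorem 7.** *Fix a level method with at most $k$ queries, and let $\eta>0$.*

1) *If its output never exceeds $\gamma^*$, then on some instance with $R=1$ its output is at most $\gamma^*_{\text{ncvxSDP}}-2^{-k}+\eta$.*
2) *If its output never exceeds $\gamma^*_{\text{ncvxSDP}}$, then on some instance with $R=1$ its output is at most $\gamma^*_{\text{ncvxSDP}}-1+\eta$.*

*Proof.* We use a resisting oracle in the manner of Nemirovski and Yudin (1983). Let $N$ be a large integer and $\rho=1/N$. Levels $t>1$ are infeasible on the whole third family, so they reveal nothing.

For $t\le1$, put $t_+=\max\{t,0\}$. Since $0\le\psi\le\rho^2$, all minimisers of (11) lie in $[t_+,t_++\rho]$. The answer to the query therefore depends only on the points of $D$ in the window $(t_+-\rho,\,t_++2\rho)$.

For $1\le J\le N$, let $C_J=C(J\rho,\rho,\{0,\rho,\dots,(J-1)\rho\})$. By Lemma 6, it has $\gamma^*_{\text{ncvxSDP}}=\gamma^*=J\rho$.

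1) At a level $t\le1$, all $C_J$ with $J\rho\le t$ give the same answer, namely $g(t)=0$ and $m=t$. All $C_J$ with $J\rho\ge t_++2\rho$ give the same answer as $C_N$. At most two indices lie in neither group.

So if $K$ indices are consistent with the answers so far, at least $(K-2)/2$ of them share the next answer. After $k$ queries, at least $2^{-k}N-2$ indices share all answers, and hence the output. This output is at most the smallest of their values $J\rho$. It is therefore at least $2^{-k}-3/N$ below the largest.

2) Run the method on $C_N$, where $\gamma^*_{\text{ncvxSDP}}=1$. Each window contains at most three points of $D$, so some $j\rho$ with $0\le j\le3k$ lies in no window. Deleting this point from $D$ changes no answer. In the new instance $\psi(j\rho)=0$, so its non-convex optimum is at most $3k/N$. The common output is therefore at most $3k/N$. □

Thus the factor $2^{-k}$ in Theorem 3 cannot be lowered, even by a constant. Moreover, the property $\gamma^{(k)}_{\text{iter}}\le\gamma^*_{\text{ncvxSDP}}$ of the earlier theorem rules out any uniform rate for a level method. Our last result shows how much can be gained by passing this value.

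**Proposition 8.**

1) *There is an instance with $\gamma^*_{\text{LayerSDP}}=\gamma^*_{\text{ncvxSDP}}=0$ on which Algorithm 1 returns $\gamma^{(1)}=\gamma^*=1$.*
2) *It is NP-hard to distinguish $\gamma^*_{\text{ncvxSDP}}\le\frac12$ from $\gamma^*_{\text{ncvxSDP}}=1$, even on instances with $\gamma^*=1$.*

*Proof.* 1) On $C(1,\frac12,\{\frac12\})$ we have $\psi(m)=m(1-m)$ on $[0,1]$, so $T=\{0,1\}$. The first query is $t=\frac12$, and $g(\frac12)=\frac14$ by (11).

2) We reduce from subset sum (Karp 1972), which asks whether $\sum_{i=1}^nN_i\kappa_i=N_0$ has a solution $\kappa\in\{0,1\}^n$. We read bits from a Cantor encoding, as in Siegelmann and Sontag (1995). For $\zeta\in[0,1]$, define

$$\zeta_1=2\zeta,\qquad \kappa_i=\min\{1,\mathrm{ReLU}(3\zeta_i-1)\},\qquad \zeta_{i+1}=3\zeta_i-2\kappa_i,$$

$$\chi(\zeta)=\min\Big\{1-\zeta,\ \sum_i\min\{\kappa_i,1-\kappa_i\}+\Big|\sum_iN_i\kappa_i-N_0\Big|\Big\}.$$

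Then $\chi\ge0$, $\chi(1)=0$, and any zero below 1 yields a solution.

Conversely, given a solution $\kappa'$, take $\zeta=\sum_i\kappa_i'3^{-i}\le\frac12$. Inductively, $\zeta_i=2\sum_{j\ge i}\kappa_j'3^{i-j-1}$. This is at most $\frac13$ if $\kappa_i'=0$ and at least $\frac23$ otherwise. So $\kappa_i=\kappa_i'$ for all $i$, and $\chi(\zeta)=0$.

The identities $\min\{f,f'\}=f-\mathrm{ReLU}(f-f')$ and $f=\mathrm{ReLU}(f)-\mathrm{ReLU}(-f)$ give a layered subnetwork of polynomial size for $\chi$. Give its neurons symmetric bounds of polynomial bit size that hold for all $\zeta\in[0,1]$. None of these neurons is active.

Attach this subnetwork to layer 1 of the third family with $\tau=1$, where $\zeta=1$ on all true executions. Add guards for $\zeta\in[0,1]$ and $\chi\in[-1,0]$, which are valid. Finally, add a chain $h_2=\mathrm{ReLU}(\zeta+2)$ and $h_i=\mathrm{ReLU}(h_{i-1})$ up to the last layer $L\ge3$, with bounds $[1,4]$. The margin is $h_L-2$, so $\gamma^*=1$ and $y=h_{L-1}-2$.

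Lemma 1(1) along the chain gives $m=E[\zeta]$ and $\mathrm{Var}(\zeta)\le w$. If $w=0$, then Lemma 1(2) shows, layer by layer, that the subnetwork is evaluated exactly at $m$. The guards then force $m\in[0,1]$ and $\chi(m)=0$. Conversely, any such $m$ is attained with $w=0$: take a first block with $\zeta\equiv m$, as in Lemma 6, and evaluate the rest exactly. Thus $T$ is the zero set of $\chi$ in $[0,1]$, which completes the reduction. □

Table 1 summarises the comparison.

| | `IterSDP` | `LevelSDP` |
|---|---|---|
| Worst-case shortfall from $\gamma^*_{\text{ncvxSDP}}$ after $k$ solves | $R$ | $2^{-k}R$ |
| Worst-case solves to verify when $\gamma^*_{\text{ncvxSDP}}>0$ | $2^{2^{S^{\Theta(1)}}}$ | $1$ |
| Limit | $\gamma^*_{\text{ncvxSDP}}$ | at least $\gamma^*_{\text{ncvxSDP}}$, sometimes larger |

Table 1: Guarantees with exact solves of the same auxiliary SDP.

## Conclusions

The non-convex layer SDP is NP-hard to approximate. Nevertheless, a sound bound at most $\eta$ below its optimum takes only $\lceil\log_2(R/\eta)\rceil$ auxiliary convex solves, and one solve certifies every robust instance that it can certify. The rate is optimal among level methods. By comparison, the earlier iteration takes $\Theta(\varepsilon^{-1/2})$ steps in the worst case to meet its stopping rule on instances with bounded gap, and it can take doubly exponentially many steps to verify a network of width five. The new method remains incomplete, and we have not measured its running time on trained networks.
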